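# Sharp Age Bounds for Non-Preemptive Updating of Synchronized Flows with Errors: A Conservation-Law Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the age of information of $N$ flows with synchronized arrivals that share $M\le N$ identical non-preemptive servers, with at most one server per flow at a time. Transmissions are i.i.d., may fail, and have an arbitrary duration $X$ with finite second moment. We prove that a zero-wait Maximum Age First policy has an average age within $\rho=\mathbb E[X^2]/(2\mathbb E[X])$ of the optimum, even if the optimum knows all arrivals in advance. We then determine when this gap is real. If $X$ is non-lattice, $N/M\to\infty$, and the average age at the transmitter is $o(N/M)$, the gap tends to zero, and we obtain the optimal age in closed form up to an additive $o(1)$. Over arbitrary synchronized arrivals, the smallest worst-case gap of a causal policy tends to exactly $\rho$ as $N\to\infty$ with $M$ fixed. Both results rest on an exact conservation law. A sample-path coupling also bounds every symmetric non-decreasing age penalty, up to a random time lag whose tail bound does not depend on $N$ or the arrivals.

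## I. Introduction

The age of information at a destination is the time since the generation of the newest update it holds [3]. When many flows share a few servers, a scheduler must decide which flow to serve and when to start. The second decision matters because a transmission that cannot be interrupted may block a fresher packet. Even for one flow on one server, transmitting without a pause can be far from optimal [4].

Sun and Kompella [1] studied several flows and servers with synchronized arrivals. They found optimal policies for preemptive exponential servers and for slotted systems, in both cases with transmission errors. For non-preemptive servers with New-Better-than-Used (NBU) transmission times, they obtained an average age within one mean transmission time of the optimum. That result requires error-free transmissions, and they left the case with errors open.

Behind this case are three broader questions. What is the optimal age for a general distribution? Does a simple policy attain it? Is the additive gap an artifact of the analysis, or a real cost of not knowing future arrivals?

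We answer these questions, up to a vanishing additive error, for non-preemptive systems with many synchronized flows per server. Let $X$ be the transmission time, with mean $1/\mu$ and finite second moment. Let $q$ be the error probability and $\rho=\mu\mathbb E[X^2]/2$. Our contributions are as follows.

- We define a *Zero-Wait, Maximum Age First, Last Generated First Served (ZW-MAF-LGFS)* policy. Its average age is within $\rho$ of the optimum for all $N\ge M$, all $q<1$, and all synchronized arrivals (Theorem 1). Since $\rho\le1/\mu$ for NBU distributions, the average-age guarantee of [1] can be achieved with errors at no extra cost.

- Let $\bar z$ be the average age at the transmitter. If $X$ is non-lattice and $(1+\bar z)M/N\to0$, the gap of this policy tends to zero, although the age itself diverges (Theorem 2). When errors are also independent of transmission times, the optimal average age is
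$$\bar z+\frac{N+1}{2M\mu(1-q)}+\frac{M-1}{M\mu}+\frac{\rho}{M}+o(1).$$
This covers Poisson, periodic, and generate-at-will updates.

- For every such transmission-time distribution, lattice or not, and every fixed $q$ and $M$, the best worst-case gap of a causal policy converges to $\rho$ as $N\to\infty$ (Theorem 3). Thus ZW-MAF-LGFS is asymptotically minimax optimal, including the constant.

- Any non-preemptive policy can be coupled with ZW-MAF-LGFS so that the latter dominates it in all symmetric non-decreasing penalties, up to a random time lag (Theorem 4). The tail bound on the lag depends only on $M$ and the transmission statistics.

## II. Related Work

The closest works are [1] and its conference version [2], which build on the single-flow results of Bedewy, Sun, and Shroff [6]. Their analysis of NBU servers couples a service start in one policy with a service completion in another. It yields a lower bound called the age of served information. We use a different lower bound and a different policy, and we do not need the NBU property.

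For generate-at-will sources on one error-free server, Bedewy, Sun, Kompella, and Shroff [5] proved that Maximum Age First is optimal for any sampler. They obtained the optimal sampler from a dynamic program with an $N$-dimensional state. Maximum Age First is also optimal in symmetric slotted broadcast networks [7].

Saurav and Vaze [8] proved multiplicative guarantees for heterogeneous flows on one server. Our benchmark, which knows the arrivals but not the transmission times, is the one they use. Their policy also waits for a simulated transmission time when it has nothing to send. Cyclic schedules with errors are designed in [9], and fixed multi-server disciplines are analyzed in [10], [11]. To our knowledge, neither a vanishing additive gap nor the exact minimax gap was known for multiple flows and servers with general transmission times.

Our conservation law adapts an idea from stochastic machine scheduling. Weiss [12] derived formulas for the expected flow time of a batch of jobs on parallel machines. Möhring, Schulz, and Uetz [13] obtained related inequalities that contain the same variance correction as (1) below. We prove a version in which jobs may be interrupted after failures, and we apply it to a continuum of overlapping batches.

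## III. System Model

### A. Notations and Definitions

We write $x\wedge b=\min(x,b)$ and $x^+=\max(x,0)$. The $i$-th largest entry of a vector $\boldsymbol x$ is $x_{[i]}$, and $\boldsymbol 1$ is the all-ones vector. A positive random variable is *non-lattice* if it is not concentrated on the multiples of one number.

Let $X>0$ have mean $1/\mu$, and let $R$ have density $\mu\Pr(X>x)$, $x\ge0$. Then $\mathbb E[R]=\mu\mathbb E[X^2]/2=\rho$. We use two standard facts about renewal processes with increments distributed as $X$ [14, Ch. V].

- *Stationarity.* If the first epoch is distributed as $R$, then so is the time from any fixed $t\ge0$ to the next epoch.
- *Key renewal theorem.* Let $X$ be non-lattice, let the epochs be $0=\tau_0<\tau_1<\cdots$, and let $f$ be directly Riemann integrable. Then $\mathbb E\sum_{\tau_j\le s}f(s-\tau_j)\to\mu\int_0^\infty f(x)\,dx$ as $s\to\infty$.

### B. Queueing System Model

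There are $N$ flows and $M$ identical servers. As in [1], two servers may not transmit packets of the same flow at the same time, so we take $M\le N$. Transmissions cannot be preempted.

Arrivals are *synchronized*: packet $i$ of every flow is generated at time $S_i\ge0$ and reaches the transmitter at time $A_i\ge S_i$. We call a packet's generation time its *stamp*. The newest available stamp is
$$W(t)=\max\big(\{0\}\cup\{S_i:A_i\le t\}\big).$$
More generally, an *arrival pattern* is any right-continuous non-decreasing function with $0\le W(t)\le t$. The choice $W(t)=t$ is the generate-at-will model. For random arrivals that are independent of the transmissions, our statements apply conditionally on $W$.

Each transmission has a *mark* $(X,\chi)$, where $X>0$ is its duration and $\chi\in\{0,1\}$ indicates success. The marks are i.i.d., with
$$\mathbb E[X]=1/\mu,\qquad \mathbb E[X^2]<\infty,\qquad \Pr(\chi=0)=q<1 .$$
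The variables $X$ and $\chi$ may be dependent. The scheduler learns a mark when the transmission ends.

Policies may randomize and may idle. An *informed* policy knows all of $W$ in advance. A *causal* policy knows at time $t$ only the restriction of $W$ to $[0,t]$. Unless stated otherwise, "policy" includes informed policies.

Let $Y$ be the total duration of consecutive transmissions up to and including the first success. Put $\xi=X-y\chi$, where $y=\mathbb E[Y]$. Wald's identities give
$$y=\frac1{\mu(1-q)},\qquad \mathbb E[\xi]=0,\qquad v:=\operatorname{Var}(Y)=\frac{\mathbb E[\xi^2]}{1-q}.$$
Define
$$B=\frac{(N+1)y}{2M}+\frac{M-1}{2M}\Big(y-\frac vy\Big).\tag{1}$$

### C. Age Metrics

Let $U_n(t)$ be the largest stamp delivered to destination $n$ by time $t$, with $U_n(0)=0$. The age of flow $n$ is $\Delta_n(t)=t-U_n(t)$, and $\boldsymbol\Delta_\pi(t)$ is the age vector under policy $\pi$. Let $\mathcal P_{\rm sym}$ be the class of symmetric non-decreasing functions of this vector. It contains $p_{\rm avg}(\boldsymbol\Delta)=\frac1N\sum_n\Delta_n$.

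The average age of $\pi$ and the optimal average age are
$$\bar\Delta_\pi(W)=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^Tp_{\rm avg}(\boldsymbol\Delta_\pi(t))\,dt,\qquad \bar\Delta_{\rm opt}(W)=\inf_{\pi\ \rm informed}\bar\Delta_\pi(W).$$
The age at the transmitter is $z(t)=t-W(t)$, and $\bar z=\limsup_T\frac1T\int_0^Tz(t)\,dt$. We assume $\bar z<\infty$, since otherwise every policy has infinite average age.

## IV. Multi-flow Status Update Scheduling: The Average Age

### A. Multiple Flows, Multiple Servers, General Service Times

**Definition 1.** *Zero-Wait, Maximum Age First, Last Generated First Served (ZW-MAF-LGFS) policy.*

1. At all times, the servers are attached to $M$ distinct flows.
2. A transmission that starts at time $t$ carries the packet with stamp $W(t)$ of the attached flow.
3. After a failure, the server keeps its flow. After a success, it attaches to a flow of maximum age among those not attached to other servers. Simultaneous completions are processed in order of server index.
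4. The servers wait for independent initial delays distributed as $R$, and then transmit without pause.

We denote this policy by $P$. A policy that obeys rules 1–3, with any start times, is called a *MAF-LGFS policy*.

Policy $P$ is causal, and it uses the transmission statistics only for its initial delays. It may send a packet that carries no new information. Such a transmission can be replaced by an idle period with a simulated mark, without changing any age.

Our lower bound comes from a batch problem. Suppose that $N$ jobs with i.i.d. lengths distributed as $Y$ are released at time $0$ on $M$ free servers. In the *list schedule*, a server takes the next job as soon as it is free. Let $C^*$ be the expected average completion time of the jobs.

**Theorem 1.** *(General transmission times with errors)* In the model of Section III, for all $N\ge M$ and all arrival patterns $W$,
$$\bar z+C^*\le\bar\Delta_{\rm opt}(W)\le\bar\Delta_P(W)\le\bar z+C^*+\rho.\tag{2}$$

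*Proof idea.* For each $\theta>0$, bringing every destination to a stamp of at least $\theta$ is a batch of $N$ jobs. Policy $P$ runs a list schedule for all these batches at once, except that each server starts one residual transmission time late. See Appendix A. ∎

For an NBU distribution, $\Pr(R>x)=\mu\int_0^\infty\Pr(X>x+u)\,du\le\Pr(X>x)$. Hence $\rho\le1/\mu$, and we obtain the following.

**Corollary 1.** If $X$ is NBU, then $\bar\Delta_P(W)\le\bar\Delta_{\rm opt}(W)+1/\mu$ for every $q\in[0,1)$.

This is the bound that [1, Corollary 3] gives for the policy of that paper when $q=0$. It does not grow as $q\to1$, although the mean time $y$ needed for one delivery does.

### B. Many Flows per Server

**Theorem 2.** *(The optimal age up to a vanishing error)* Suppose in addition that $X$ is non-lattice. For every $\varepsilon>0$ there is a constant $c$, depending only on $\varepsilon$ and the law of $(X,\chi)$, such that for all $N\ge M$ and all $W$,
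$$\bar z+B+\rho-e\le\bar\Delta_{\rm opt}(W)\le\bar\Delta_P(W)\le\bar z+B+\rho+e,\tag{3}$$
where $e=\varepsilon+c(1+\bar z)M/N$.

*Proof idea.* Under any policy, the mean completion time of a batch equals $B$ plus a weighted amount of lost server time. A server that rarely idles loses about $\rho$ when a batch is released. A server can avoid this loss by idling beforehand, but its idle time is then charged to many earlier batches. See Appendix B. ∎

If $X$ and $\chi$ are independent, then $v/y=\mu\mathbb E[\xi^2]=2\rho-2/\mu+y$. Substituting this into (1) gives a closed form.

**Corollary 2.** Fix the law of the marks, with $X$ non-lattice and independent of $\chi$. Along any sequence of systems with $(1+\bar z)M/N\to0$, both $\bar\Delta_{\rm opt}$ and $\bar\Delta_P$ equal
$$\bar z+\frac{N+1}{2M\mu(1-q)}+\frac{M-1}{M\mu}+\frac{\rho}{M}+o(1).\tag{4}$$

When $S_i=A_i$, Poisson arrivals of rate $\lambda$ have $\bar z=1/\lambda$ almost surely, and periodic arrivals of rate $\lambda$ have $\bar z=1/(2\lambda)$. For generate-at-will sources, $\bar z=0$. In this last case, the benefit of optimized waiting [4], [5] vanishes in absolute terms as the number of flows per server grows.

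The non-lattice assumption cannot simply be dropped. Let $X=1$, $q=0$, $M=1$, and $S_i=A_i=i$. Round robin with integer start times attains $\bar z+B$, whereas $P$ attains $\bar z+B+1/2$.

### C. The Price of Causality

The smallest gap that a causal policy can guarantee is
$$\gamma(N,M)=\inf_{\pi\ \rm causal}\ \sup_W\big[\bar\Delta_\pi(W)-\bar\Delta_{\rm opt}(W)\big].$$

**Theorem 3.** *(The exact minimax gap)* Fix $M$ and any law of the marks allowed in Section III. Then $\gamma(N,M)\le\rho$ for all $N\ge M$, and
$$\lim_{N\to\infty}\gamma(N,M)=\rho=\frac{\mathbb E[X^2]}{2\mathbb E[X]}.\tag{5}$$
This remains true if the supremum is restricted to arrivals with $S_i=A_i$.

*Proof idea.* New packets arrive at a random time shortly before the previous packets can all be delivered. An informed policy empties the servers just before each arrival, which delays only a small fraction of the flows. A causal policy must either idle for a long time or be caught during a transmission. See Appendix C. ∎

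The arrival patterns in this proof have $\bar z=\Theta(N/M)$. Thus the condition $\bar z=o(N/M)$ for a vanishing gap cannot be weakened to $\bar z=O(N/M)$, for $P$ or for any other causal policy.

## V. Multi-flow Status Update Scheduling: Symmetric Age Penalties

The results above concern $p_{\rm avg}$. For other penalties we have the following sample-path comparison.

**Theorem 4.** *(General transmission times with errors, all symmetric penalties)* For every $W$ and every policy $\pi$ in the model of Section III, one can construct $P$, $\pi$, and processes $0\le G_0(t)\le G(t)\le t$ on one probability space with the following properties.

(i) Almost surely, for all $t\ge0$ and all $p_t\in\mathcal P_{\rm sym}$,
$$p_t(\boldsymbol\Delta_P(t))\le p_t\big(\boldsymbol\Delta_\pi(t-G(t))+G(t)\boldsymbol 1\big).$$
Moreover, $\Pr(G(t)>2x)\le2M\Pr(R+Y>x)$ for all $t,x\ge0$, where $R$ and $Y$ are independent.

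(ii) Almost surely, for all $t\ge0$ and $i=M,\dots,N$,
$$\Delta_{[i],P}(t)\le\Delta_{[i],\pi}(t-G_0(t))+G_0(t).$$
For each $t$, the variable $G_0(t)$ is independent of the trajectory of $\pi$. It is distributed as $t\wedge\max_{m\le M}R_m$, where the $R_m$ are independent copies of $R$.

*Proof.* See Appendix D. ∎

For $M=1$, part (ii) covers the whole age vector, and the mean lag is at most $\rho$. The bound in part (i) depends on $M$ and $q$, and we do not claim that it is sharp.

## VI. Conclusion

For synchronized flows on identical non-preemptive servers, a zero-wait Maximum Age First policy is within one mean residual transmission time of the optimal average age, with or without errors. For fixed $M$, no causal policy guarantees a smaller constant for all $N$. For non-lattice transmission times with $(1+\bar z)M/N\to0$, the gap vanishes and the optimum has a closed form. Preemption, unsynchronized arrivals, and sharp constants for other penalties are not covered here.

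## Appendix A: Proof of Theorem 1

In all proofs, a mark is revealed to the analysis, though not to the scheduler, when its transmission starts. It is independent of everything revealed earlier. Hence Wald's identity applies to transmissions selected before their marks are revealed. If transmissions are sorted into lists in this way, the lists may be regarded as initial segments of independent i.i.d. sequences.

Let $r_m(t)$ be the remaining duration at time $t$ of the transmission on server $m$ that started strictly before $t$. It is $0$ if there is none. Let $I_m[s,t]$ be the idle time of server $m$ in $[s,t]$.

**Lemma 1.** *(Residual Times)* There are a constant $\kappa$ and a finite function $\eta$, depending only on the law of $X$, with the following properties under every policy.

(a) The expected number of starts on one server in an interval of length $H$ is at most $\kappa(H+1)$.

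(b) $\mathbb E(r_m(t)-b)^+\le\eta(b)$ for all $t,b\ge0$, and $\eta(b)\to0$ as $b\to\infty$.

*Proof.* Let $\kappa<\infty$ be the expected number of i.i.d. durations needed for their sum to exceed $1$. It bounds the expected number of starts in a unit interval, which gives (a). Splitting the time before $t$ into unit intervals gives (b) with
$$\eta(b)=\kappa\sum_{i\ge0}\mathbb E(X-b-i)^+.$$
This is finite and tends to $0$ because $\mathbb E[X^2]<\infty$. ∎

Since $z(t)\ge t-W(T)$ for $t\le T$, we have $z(T)^2\le2\int_0^Tz(t)\,dt$. As $\bar z<\infty$, it follows that
$$W(T)/T\to1.\tag{6}$$

For a *level* $\theta>0$, let $a(\theta)=\min\{t:W(t)\ge\theta\}$. Note that $a(\theta)\ge\theta$. Flow $n$ is *pending* while $U_n(t)<\theta$, and *cleared* afterwards. All flows are pending at time $a(\theta)$. Let $a(\theta)+C_n(\theta)$ be the time at which flow $n$ is cleared, and put $\bar C(\theta)=\frac1N\sum_nC_n(\theta)$.

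For a policy $\pi$ and a horizon $T$, define a policy $\pi^T$ as follows. It agrees with $\pi$ before $T$ and then waits until all servers are free. It next serves the flows one by one on a single server, sending the newest packet until each flow has one success. Under $\pi^T$, every level $\theta\le W(T)$ has $\mathbb E\bar C(\theta)<\infty$.

**Lemma 2.** *(Level Decomposition)* Let $F_T=\mathbb E\int_0^Tp_{\rm avg}(\boldsymbol\Delta_\pi(t))\,dt$. Then
$$F_T\le\int_0^Tz(t)\,dt+\int_0^{W(T)}\mathbb E\bar C_\pi(\theta)\,d\theta.\tag{7}$$
If $\bar\Delta_\pi(W)<\infty$, then as $T\to\infty$,
$$F_T=\int_0^Tz(t)\,dt+\int_0^{W(T)}\mathbb E\bar C_{\pi^T}(\theta)\,d\theta-o(T).\tag{8}$$

*Proof.* We have $U_n(t)<\theta\le W(t)$ exactly when $a(\theta)\le t<a(\theta)+C_n(\theta)$. Therefore
$$\int_0^T\Delta_n(t)\,dt=\int_0^Tz(t)\,dt+\int_0^{W(T)}C_n(\theta)\wedge(T-a(\theta))\,d\theta,$$
which gives (7).

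Now apply this identity to $\pi^T$, which has the same $F_T$. The truncation affects only the levels in $(U_n(T),W(T)]$, an interval of length at most $\Delta_n(T)$. At these levels, flow $n$ is cleared by time $T+\max_mr_m(T)+\Gamma$, where $\Gamma$ is independent of the past and has mean $Ny$.

Put $Q=p_{\rm avg}(\boldsymbol\Delta_\pi(T))\le T$. For every $b$, the error in (8) is at most
$$\mathbb E\big[Q(\max_mr_m(T)+\Gamma)\big]\le(b+Ny)\,\mathbb E[Q]+TM\eta(b).$$
Since $\Delta_n(T)^2\le2\int_0^T\Delta_n(t)\,dt$, we have $\mathbb E[Q]\le\sqrt{2F_T}=O(\sqrt T)$. Divide by $T$, let $T\to\infty$, and then let $b\to\infty$. ∎

Fix a level $\theta$. Call a transmission *useful* if its stamp is at least $\theta$ and its flow is pending when it starts. Concurrent transmissions belong to distinct flows. Hence each successful useful transmission clears exactly one flow, and flows are cleared in no other way.

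**Lemma 3.** *(Batch Lower Bound)* Every policy has $\mathbb E\bar C(\theta)\ge C^*$.

*Proof.* Measure time from $a(\theta)$ and introduce jobs $1,\dots,N$. When a useful transmission starts, assign it to the lowest-numbered job that is neither finished nor in progress. A job finishes when one of its transmissions succeeds. The number of unfinished jobs equals the number of pending flows, so a job is always available. The finishing times of the jobs are the clearing times of the flows.

Each job draws its marks from its own i.i.d. sequence. This defines i.i.d. job lengths $Y_1,\dots,Y_N$ distributed as $Y$. If job $j$ first starts at $s_j$ and finishes at $e_j$, possibly infinite, then $e_j\ge s_j+Y_j$.

At time $s_j$, every lower-numbered job is finished or is in progress on one of the other $M-1$ servers. Thus $s_j\ge0$ for $j\le M$, and for $j>M$ the time $s_j$ is at least the $(j-M)$-th smallest of $e_1,\dots,e_{j-1}$. The list schedule satisfies all these relations with equality. By induction on $j$, each $e_j$ is at least its value in the list schedule. ∎

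Now consider a MAF-LGFS policy in which every server transmits infinitely often. Call a transmission *fresh* if it starts at or after $a(\theta)$. Write the time of the $j$-th fresh success on server $m$ as
$$a(\theta)+\sigma_{m,j},\qquad \sigma_{m,j}=\Gamma_{m,j}+d_{m,j}.$$
Here $\Gamma_{m,j}=Y_{m,1}+\dots+Y_{m,j}$ is the time spent on fresh transmissions, and $d_{m,j}$ is the remaining time. The $Y_{m,j}$ are i.i.d. copies of $Y$, independent of the marks of transmissions started before $a(\theta)$.

Let $n_m$ be the number of the first $N-M$ fresh successes that occur on server $m$. Let $n_m^*$ be the number of the $N-M$ smallest values $\Gamma_{m',j}$ that have $m'=m$. Ties are broken by server index.

**Lemma 4.** *(Structure of MAF-LGFS)* The flows are cleared by the first $N-M$ fresh successes, together with the next fresh success of each server. Moreover,
$$\mathbb E\bar C(\theta)\le C^*+\frac1N\,\mathbb E\sum_{m=1}^M\Big(\sum_{j=1}^{n_m^*}d_{m,j}+d_{m,n_m+1}\Big).\tag{9}$$

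*Proof.* Pending flows are strictly older than cleared flows. While at least $M$ flows are pending, a server that reattaches therefore chooses a pending flow. So each of the first $N-M$ fresh successes clears a flow. After them, the $M$ remaining pending flows are attached, one to each server.

Each server keeps this flow until its next fresh success. A failure does not change the attachment. After a success that is not fresh, the server's own flow is the only pending flow available to it. This proves the first claim, and gives
$$N\bar C(\theta)=\sum_m\sum_{j\le n_m}\sigma_{m,j}+\sum_m\Gamma_{m,n_m+1}+\sum_md_{m,n_m+1}.$$

The event $\{n_m\ge j-1\}$ is independent of $Y_{m,j}$, and $\sum_m(n_m+1)=N$. Hence the middle sum has mean $Ny$. The first sum consists of the $N-M$ smallest $\sigma_{m,j}$, so it is at most
$$\sum_m\sum_{j\le n_m^*}(\Gamma_{m,j}+d_{m,j}).$$

Finally, the job start times in a list schedule are distributed as $M$ zeros together with the $N-M$ smallest $\Gamma_{m,j}$. Thus $NC^*=Ny+\mathbb E\sum_m\sum_{j\le n_m^*}\Gamma_{m,j}$, and (9) follows. ∎

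*Proof of Theorem 1.* The lower bound follows from (6), (8), and Lemma 3.

Under $P$, the delay $d_{m,j}$ is the time from $a(\theta)$ to the next start on server $m$, for every $j$. By stationarity its mean is $\rho$, and it is independent of $n_m^*$. The expectation on the right of (9) is therefore $(N-M)\rho+M\rho=N\rho$. Hence $\mathbb E\bar C_P(\theta)\le C^*+\rho$, and (7) gives the upper bound. ∎

## Appendix B: Proof of Theorem 2

Fix a level $\theta$, write $a=a(\theta)$, and measure time from $a$. Let $k(t)$ be the number of useful transmissions in progress. Define the *work*
$$V(t)=y\big(N-\#\{\text{useful transmissions with }\chi=1\text{ started by }t\}\big)+\sum(\text{remaining durations}),$$
where the sum is over the useful transmissions in progress. Define the *loss*
$$\Lambda(\theta)=\int_0^\infty\frac{V(t)}{Ny}\Big(1-\frac{k(t)}M\Big)dt\ \ge0.$$

**Lemma 5.** *(Conservation Law)* Every policy with $\mathbb E\bar C(\theta)<\infty$ satisfies
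$$\mathbb E\bar C(\theta)=B+\mathbb E\Lambda(\theta).\tag{10}$$
Moreover, for every $\varepsilon>0$ there is a constant $c$, depending only on $\varepsilon$ and the law of the marks, such that
$$B\le C^*\le B+\varepsilon+cM/N.\tag{11}$$

*Proof.* The work starts at $Ny$, decreases at rate $k(t)$, and ends at $0$. When the $j$-th useful transmission starts, it jumps from some value $V_j$ to $V_j+\xi_j$, where $\xi_j=X_j-y\chi_j$.

Let $\nu$ be the number of useful transmissions. It is the number of trials needed for $N$ successes, so $\mathbb E[\nu]=N/(1-q)$. Following the changes of $V^2$ gives
$$2\int_0^\infty V(t)k(t)\,dt=N^2y^2+\sum_{j\le\nu}(2V_j\xi_j+\xi_j^2).$$
We have $0\le V_j\le Ny+\sum_{i\le\nu}X_i$, and both $\nu$ and $\sum_{i\le\nu}X_i$ have finite second moments. So $\mathbb E\sum_{j\le\nu}V_j<\infty$. Each $\xi_j$ has mean zero and is independent of the past, so the cross terms have total mean zero. Also $\mathbb E\sum_{j\le\nu}\xi_j^2=Nv$. Hence
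$$\mathbb E\int_0^\infty V(t)k(t)\,dt=\frac{N^2y^2+Nv}2.\tag{12}$$

Let $D(t)$ be the number of pending flows, so that $\int_0^\infty D(t)\,dt=N\bar C(\theta)$. Each useful transmission in progress contributes its remaining duration minus $y\chi_j$ to $V(t)-yD(t)$. Over its lifetime, this contribution integrates to
$$X_j^2/2-y\chi_jX_j=(\xi_j^2-y^2\chi_j)/2.$$
Therefore
$$\mathbb E\int_0^\infty V(t)\,dt=Ny\,\mathbb E\bar C(\theta)+\frac{N(v-y^2)}2.\tag{13}$$
Subtract $1/M$ times (12) from (13) and divide by $Ny$. This gives (10).

The same calculation applies to the list schedule. There, $k(t)=M$ until the last job starts. After that, at most $M$ jobs are unfinished, and an unfinished job $j$ contributes at most $g(Y_j)=yY_j+Y_j^2/2$ to $\int V\,dt$. Thus, for every $b$,
$$0\le C^*-B\le\frac{M\,g(b)}{Ny}+\frac{\mathbb E[g(Y)1_{\{Y>b\}}]}y.$$
Since $\mathbb E[Y^2]<\infty$, the last term is at most $\varepsilon$ for large $b$. ∎

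We now return to absolute time. Let $Z(H)$ be the number of successful transmissions that start in $[a,a+H]$. Throughout this interval, $V/(Ny)\ge(1-Z(H)/N)^+$. A server does no useful work while it finishes a transmission started before $a$, or while it idles. These two sets of times are disjoint. Hence, for all $b,H\ge0$,
$$\Lambda(\theta)\ge\frac1M\sum_{m}\Big[\Big(1-\frac{Z(b)}N\Big)^+(r_m(a)\wedge b)+\Big(1-\frac{Z(H)}N\Big)^+I_m[a,a+H]\Big].\tag{14}$$
By Lemma 1, $\mathbb E Z(H)\le M\kappa(H+1)$.

**Lemma 6.** *(A Small Residual Requires Idling)* Let $X$ be non-lattice. For every $\varepsilon>0$ there are $b,\delta>0$ and $h\ge b$, depending only on $\varepsilon$ and the law of $X$, such that for every policy, every server $m$, and every $t\ge h$,
$$\mathbb E[r_m(t)\wedge b]\ge\rho-3\varepsilon-b\Pr(I_m[t-h,t]>\delta).$$

*Proof.* Choose $b$ with $\mathbb E[R\wedge b]\ge\rho-\varepsilon$, and let $\delta=\varepsilon/(\mu b)$. Put $t_1=t-h+r_m(t-h)$. Let $X_1,X_2,\dots$ be the durations of the transmissions started on server $m$ from time $t-h$ on, extended by independent copies if necessary. They are i.i.d. and independent of $t_1$.

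Consider the renewal process with epochs $t_1+X_1+\dots+X_j$, $j\ge0$. On $\{t_1\le t\}$, let $\alpha$ and $\beta$ be the elapsed and remaining lengths of its interval containing $t$.

Suppose that $\alpha>\delta$ and $I_m[t-h,t]\le\delta$. The busy time of the server in $[t_1,t]$ then lies between $t-t_1-\delta$ and $t-t_1$. So the transmission corresponding to that renewal interval has started before $t$ and has run for at most $\alpha$. This gives $r_m(t)\ge\beta$. Consequently,
$$r_m(t)\wedge b\ge(\beta\wedge b)1_{\{t_1\le t,\ \alpha>\delta\}}-b\,1_{\{I_m[t-h,t]>\delta\}}.$$

Let $f(x)=1_{\{x>\delta\}}\mathbb E[(X-x)^+\wedge b]$. This function is bounded, integrable, and monotone on $(\delta,\infty)$, hence directly Riemann integrable. By the key renewal theorem, the conditional mean of $(\beta\wedge b)1_{\{\alpha>\delta\}}$ given $t-t_1=s$ converges as $s\to\infty$ to
$$\mu\int_0^\infty f(x)\,dx\ge\mathbb E[R\wedge b]-\mu\delta b\ge\rho-2\varepsilon.$$
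By Lemma 1, $\Pr(t-t_1<h/2)\le2\eta(0)/h$ for every policy. A sufficiently large $h$ completes the proof. ∎

*Proof of Theorem 2.* The upper bound follows from Theorem 1 and (11).

For the lower bound, let $\pi$ have finite average age, and work with $\pi^T$. Take $b,\delta,h$ from Lemma 6, and set
$$K=\frac{(\rho+b)(1+\bar z)}\varepsilon,\qquad \ell=K+h,\qquad J=\lceil b/\delta\rceil,\qquad H=K+J\ell.$$

Call a level $\theta\in[h,W(T)]$ *prompt* if $a(\theta)\le\theta+K$. Since $z(t)$ is the measure of $\{\theta:\theta\le t<a(\theta)\}$, we have
$$\int_0^{W(T)}(a(\theta)-\theta)\,d\theta\le\int_0^Tz(t)\,dt.$$
So the levels in $[h,W(T)]$ that are not prompt have measure at most $\bar zT/K+o(T)$.

For $\theta\ge h$, let $\mathcal E_m(\theta)$ be the event $\{I_m[\theta-h,\theta+K]>\delta\}$, and put $u(\theta)=\frac1M\sum_m\Pr(\mathcal E_m(\theta))$.

Let $\theta$ be prompt and write $a=a(\theta)$. Then $[a-h,a]\subset[\theta-h,\theta+K]$, and Lemma 6 gives
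$$\frac1M\sum_m\mathbb E[r_m(a)\wedge b]\ge\rho-3\varepsilon-b\,u(\theta).$$
The intervals that define $\mathcal E_m(\theta+j\ell)$, $j=1,\dots,J$, have disjoint interiors and lie in $[a,a+H]$. Since $\delta\ge b/J$,
$$I_m[a,a+H]\ge\frac bJ\sum_{j=1}^J1_{\mathcal E_m(\theta+j\ell)}.$$
The right side is at most $b$, as is $r_m(a)\wedge b$. Substituting both bounds into (14), and using $H\ge b$, gives
$$\mathbb E\Lambda(\theta)\ge\rho-3\varepsilon-\frac{2bM\kappa(H+1)}N-b\Big[u(\theta)-\frac1J\sum_{j=1}^Ju(\theta+j\ell)\Big].\tag{15}$$

The right side of (15) never exceeds $\rho+b$. Since $\Lambda\ge0$, the inequality also holds for levels that are not prompt once $\rho+b$ is subtracted from its right side.

Now integrate over $[h,W(T)]$. Because $0\le u\le1$, the integral of the bracket has absolute value at most $J\ell$, whatever $T$ is. Using (6), (8), (10), and $(\rho+b)\bar z/K\le\varepsilon$, we obtain
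$$\bar\Delta_\pi(W)\ge\bar z+B+\rho-4\varepsilon-\frac{2bM\kappa(H+1)}N.$$
Finally, $H+1$ is at most $1+\bar z$ times a constant that depends only on $\varepsilon$ and the law of $X$. Replacing $\varepsilon$ by $\varepsilon/4$ proves (3). ∎

## Appendix C: Proof of Theorem 3

Theorem 1 gives $\gamma(N,M)\le\rho$. For the lower bound, fix $b>0$ and $0<\varepsilon<1/6$. Put $L=Ny/M$ and $\rho_b=\mathbb E[R\wedge b]$.

Let $A_0=0$, let the gaps $A_i-A_{i-1}$ be i.i.d. uniform on $[(1-3\varepsilon)L,(1-2\varepsilon)L]$, and let $S_i=A_i$. Every level in $(A_{i-1},A_i]$ then has $a(\theta)=A_i$. By the strong law of large numbers, the time average of $z$ converges almost surely.

In this appendix, $o(1)$ refers to $N\to\infty$ with $M$, $b$, $\varepsilon$, and the law of the marks fixed. It is uniform over policies, levels, and arrival patterns with gaps in the stated range.

**Lemma 7.** *(Informed Policies)* Every such arrival pattern satisfies
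$$\bar\Delta_{\rm opt}(W)\le\bar z+B+\eta(b)+3\varepsilon b+o(1).$$

*Proof.* Use the MAF-LGFS policy in which a free server always starts a transmission, except during the pauses $[A_i-b,A_i)$. Fix a level with $a(\theta)=A_i$, and write $r_m=r_m(A_i)$. Then $r_m=(r_m(A_i-b)-b)^+$, so $\mathbb E[r_m]\le\eta(b)$.

Let $L'=(1-3\varepsilon)L-b$, which is positive for large $N$. Between consecutive pauses, each server is busy for at least $L'$. From $A_i$ to its $j$-th fresh success, server $m$ is busy for $r_m+\Gamma_{m,j}$. It idles only during pauses, so
$$d_{m,j}\le r_m+b\Big\lfloor\frac{r_m+\Gamma_{m,j}}{L'}\Big\rfloor.$$

We insert this into (9). Since $n_m+1\le N$, the terms $d_{m,n_m+1}$ have bounded means and contribute $o(1)$. Since $r_m$ is independent of $n_m^*$, the terms $r_m$ in the inner sum contribute at most $\eta(b)$.

It remains to treat the floors. By the strong law, $\Gamma_{m,j}/j\to y$ as $j\to\infty$ and $n_m^*/N\to1/M$ as $N\to\infty$. Also $r_m/N\to0$ in mean, uniformly, and $L'/L\to1-3\varepsilon>1/2$. Thus, with probability tending to one, the floors with $j\le n_m^*$ are all $0$ or $1$, and the change occurs at $j=(1-3\varepsilon)N/M+o(N)$. Hence
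$$\frac1N\sum_m\sum_{j\le n_m^*}\Big\lfloor\frac{r_m+\Gamma_{m,j}}{L'}\Big\rfloor\to3\varepsilon$$
in probability. These variables are bounded by $\sum_m(r_m+\Gamma_{m,N})/L'$, a uniformly integrable family, so their means converge as well.

We conclude that $\mathbb E\bar C(\theta)\le C^*+\eta(b)+3\varepsilon b+o(1)$. Now apply (7) and (11). ∎

**Lemma 8.** *(Causal Policies)* For every causal policy, every server $m$, and every $i\ge1$,
$$\mathbb E\big[(\varepsilon I_m[A_i,A_{i+1}])\wedge b+r_m(A_{i+1})\wedge b\big]\ge\rho_b-o(1),$$
where the expectation includes the random arrivals.

*Proof.* Condition on $A_1,\dots,A_i$. Put $t_0=A_i+(1-3\varepsilon)L$ and $w=\varepsilon L$. Consider a reference run of the policy, with the same marks and randomization, in which the next arrival occurs at $t_0+w$. By causality, it agrees with the actual run before $A_{i+1}$. The time $A_{i+1}$ is uniform on $[t_0,t_0+w]$ and independent of the reference run. All quantities below refer to the reference run.

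Let $\zeta$ be the first time at which server $m$ has idled for $b/\varepsilon$ since $t_0$, or $t_0+w$ if that is earlier. If $A_{i+1}>\zeta$, the first term in the lemma equals $b\ge\rho_b$. So the expectation is at least
$$\rho_b\Big(1-\frac{\mathbb E[\zeta-t_0]}w\Big)+\frac1w\,\mathbb E\int_{t_0}^\zeta(r_m(t)\wedge b)\,dt.\tag{16}$$

Over its lifetime, a transmission of duration $X$ contributes $\omega(X)=\int_0^X(x\wedge b)\,dx$ to the integral of $r_m\wedge b$. We have $\mathbb E[\omega(X)]=\rho_b/\mu$. Summing over the transmissions started on server $m$ in $[t_0,\zeta)$, Wald's identity gives
$$\mathbb E\sum_j\omega(X_j)=\rho_b\,\mathbb E\sum_jX_j\ge\rho_b\,\mathbb E\big[\zeta-t_0-r_m(t_0)-b/\varepsilon\big].$$

At most $b\,r_m(\zeta)$ of the sum on the left accrues after $\zeta$. If $\zeta<t_0+w$, then $r_m(\zeta)=0$, because the idle time first reaches $b/\varepsilon$ at $\zeta$. Hence $\mathbb E[r_m(\zeta)]\le\mathbb E[r_m(t_0+w)]\le\eta(0)$.

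It follows that (16) is at least $\rho_b-b\,(2\eta(0)+b/\varepsilon)/w$. Since $w\to\infty$, the lemma is proved. ∎

*Proof of Theorem 3.* Fix a causal policy $\pi$. We may assume that its average age is finite on all the arrival patterns above, since otherwise its worst-case gap is infinite. Under $\pi$, define
$$Q_i=\frac1M\sum_m\big[r_m(A_i)\wedge b+(\varepsilon I_m[A_i,A_{i+1}])\wedge b\big]\in[0,2b].$$

Take $T=A_n$ and a level with $a(\theta)=A_i$, where $i<n$. The value of $Q_i$ is the same under $\pi$ and $\pi^T$. Apply (14) to $\pi^T$ with $H=A_{i+1}-A_i\le(1-2\varepsilon)L$.

On each server, the number of successful transmissions started in $[A_i,A_i+H]$ is at most one plus the count at time $H$ of a renewal process with increments distributed as $Y$. By the law of large numbers, $Z(H)\le(1-\varepsilon)N$ with probability $1-o(1)$. Also $\mathbb E Z(b)/N=o(1)$. Therefore
$$\mathbb E[\Lambda(\theta)\mid W]\ge\mathbb E[Q_i\mid W]-o(1).$$

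The levels with $a(\theta)=A_i$ make up at least a fraction $(1-3\varepsilon)/n$ of $(0,A_n]$. By (8), (10), and $\Lambda\ge0$, almost every $W$ satisfies
$$\bar\Delta_\pi(W)\ge\bar z+B+(1-3\varepsilon)\limsup_{n\to\infty}\frac1n\sum_{i<n}\mathbb E[Q_i\mid W]-o(1).$$

Pair the idle term of $Q_i$ with the residual term of $Q_{i+1}$. Lemma 8 then gives $\mathbb E\sum_{i<n}Q_i\ge(n-2)(\rho_b-o(1))$. The $Q_i$ are bounded, so by the reverse Fatou lemma the limit superior above has mean at least $\rho_b-o(1)$. Hence some deterministic arrival pattern satisfies
$$\bar\Delta_\pi(W)\ge\bar z+B+(1-3\varepsilon)\rho_b-o(1).$$

The error terms are uniform in $\pi$. Together with Lemma 7, this yields
$$\liminf_{N\to\infty}\gamma(N,M)\ge(1-3\varepsilon)\rho_b-\eta(b)-3\varepsilon b.$$
Let $\varepsilon\to0$ and then $b\to\infty$. ∎

## Appendix D: Proof of Theorem 4

The construction replays the transmissions of $\pi$ and fills its idle periods with additional transmissions.

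**Lemma 9.** *(Coupling Lemma)* Policies $P$ and $\pi$ can be coupled so that there are non-decreasing left-continuous functions $\varphi_m(t)\ge t$ with the following properties.

(a) Every transmission of $\pi$ on server $m$ during $[s,s']$ has a copy in $P$ on server $m$ during $[\varphi_m(s),\varphi_m(s')]$, with the same mark.

(b) For each $t$, given the trajectory of $\pi$, the variables $\varphi_m(t)-t$, $m=1,\dots,M$, are independent copies of $R$.

*Proof.* For each server, take a stationary renewal process whose increments are the durations of i.i.d. *filler* marks. These processes are independent of one another and of $\pi$. Let $f_m(x)$ be the first epoch of process $m$ at or after $x$.

Build a list of marks for each server while $\pi$ runs. Whenever $\pi$ starts a transmission on server $m$, append its mark to list $m$. Whenever $I_m[0,t]$ reaches an epoch of process $m$, append the filler mark that begins at that epoch. The epochs have continuous distributions, so almost surely no transmission of $\pi$ starts while $I_m[0,t]$ equals an epoch.

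Each mark is assigned to a list before it is revealed, and every list becomes infinite. Thus the lists are independent i.i.d. sequences, independent of the first epochs. Let server $m$ of $P$ wait until the first epoch of process $m$ and then use list $m$. This gives $P$ its correct law.

Define
$$\varphi_m(t)=f_m(I_m[0,t])+t-I_m[0,t].$$
This function is non-decreasing and left-continuous. If $\pi$ starts a transmission at time $s$, then $\varphi_m(s)$ is the initial delay plus the total duration of all earlier entries in the list. Since $I_m[0,t]$ is constant during the transmission, (a) follows. Property (b) follows from stationarity, because $I_m[0,t]$ is determined by the trajectory of $\pi$. ∎

*Proof of Theorem 4.* Let $\psi(t)$ be the largest $s\ge0$ with $\max_m\varphi_m(s)\le t$, or $0$ if there is none. The function $\psi$ is non-decreasing. Put $G_0(t)=t-\psi(t)$.

For $0\le x<t$, we have $G_0(t)\le x$ exactly when $\varphi_m(t-x)\le t$ for all $m$. Given the trajectory of $\pi$, this has probability $\Pr(R\le x)^M$. This proves the distributional claim in (ii).

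Suppose that $\pi$ has cleared at least $k$ flows at level $\theta$ by time $\psi(t)$. It has then completed $k$ successful transmissions that started at or after $a(\theta)$. Their copies in $P$ are fresh and end by time $t$. By Lemma 4, each of the first $N-M+1$ fresh successes of $P$ clears a flow. Hence, for $k\le N-M+1$, the $k$-th largest stamp under $P$ at time $t$ is at least the $k$-th largest stamp under $\pi$ at time $\psi(t)$. This proves (ii).

For (i), take on each server of $P$ the start time of the last successful transmission completed by time $t$, or $0$ if there is none. Let $\tau(t)$ be the smallest of these $M$ times, and put $G(t)=t-\psi(\tau(t))\ge G_0(t)$.

Suppose that $\pi$ has cleared $k$ flows at level $\theta$ by time $\psi(\tau(t))$. If $k\le N-M+1$, then $P$ has cleared at least $k$ flows by time $\tau(t)\le t$. Otherwise, $P$ has had more than $N-M$ fresh successes by time $\tau(t)$, and every server has a further fresh success in $(\tau(t),t]$. By Lemma 4, $P$ has then cleared all flows by time $t$. Therefore
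$$\Delta_{[i],P}(t)\le\Delta_{[i],\pi}(t-G(t))+G(t),\qquad i=1,\dots,N.$$
This implies the inequality in (i) for every symmetric non-decreasing $p_t$.

It remains to bound the tail of $G(t)$. Since $G(t)\le t$, we may assume $x<t$. Suppose that every server of $P$ has a successful transmission contained in $[t-x,t]$, and that $G_0(t-x)\le x$. Then $\psi(\tau(t))\ge\psi(t-x)\ge t-2x$, so $G(t)\le2x$. By stationarity and a union bound,
$$\Pr(G(t)>2x)\le M\Pr(R+Y>x)+M\Pr(R>x)\le2M\Pr(R+Y>x).$$
This completes the proof. ∎
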